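\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}[1]{\mathbb{P}\left\{#1\right\}}
\newcommand{\one}[1]{\mathbf{1}\{#1\}}
\newcommand{\PI}{\textnormal{PI}}
\newcommand{\PIf}{\PI_{\textnormal{full}}}
\newcommand{\TV}{\textnormal{TV}}
\newcommand{\Alg}{\mathcal{A}}
\newcommand{\Bset}{\mathcal{B}}
\newcommand{\Ext}{\mathcal{E}}
\newcommand{\muhat}{\widehat{\mu}}
\newcommand{\dhat}{\widehat{d}}
\newcommand{\phat}{\widehat{p}}
\newcommand{\Chat}{\widehat{C}}
\newcommand{\thh}{\widehat{\theta}}
\newcommand{\tht}{\widetilde{\theta}}
\newcommand{\tY}{\widetilde{Y}}
\newcommand{\tZ}{\widetilde{Z}}
\newcommand{\tS}{\widetilde{S}}

\title{Sparse random rounding for conformal prediction:\\ exact coverage and the optimal number of model fits}
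\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The discretized conformal methods of Chen, Chun, and Barber replace the infinitely many model fits of full conformal prediction by $M$ fits. Their coverage guarantee has an error term when the grid depends on the data, and it does not control the length of the prediction set. We show that it is better to round only a small random fraction of the responses, each on its own random grid. With the same $M$ fits, the resulting method has coverage exactly $1-\alpha$, also for data-dependent grids, and it is provably close to full conformal prediction for \emph{every} symmetric fitting algorithm, with no stability assumption. If the response has a conditional density on $[0,1]$ that is bounded below and $\beta$-H\"older in $y$, with $\beta\leq 2$, the expected lengths of the two sets differ by $O(M^{-\beta/2})$ at all sample sizes $n$, and by $O(M^{-\beta})$ once $n\geq M^{4\beta}$. No valid black-box procedure with $M$ fits can improve on the rate $M^{-\beta}$. For the original discretized methods, the worst-case excess length stays above a constant whenever $M\leq n$.
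\end{abstract}

\section{Introduction}
This paper asks how many model fits are needed to do as well as full conformal prediction, when nothing is known about the algorithm being fitted. Given training data $(X_1,Y_1),\dots,(X_n,Y_n)$ and a new feature vector $X_{n+1}$, full conformal prediction \citep{vovk2005,lei2018} returns a set that contains $Y_{n+1}\in\R$ with probability $1-\alpha$. It applies to any symmetric algorithm, but runs that algorithm once for each real number that $Y_{n+1}$ might equal.

\citet{chen2018} reduced the cost to $M$ fits by rounding all responses to a grid of $M$ points. Their theorem bounds the coverage from below by $1-\alpha$ minus a term that accounts for choosing the grid from the data. It leaves open how much precision is lost. The difficulty is that an arbitrary algorithm may react to an arbitrarily small change in its input, so a fine grid is no protection.

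Our approach is to round in a way that the algorithm cannot detect. We prove three results about the method that follows from this idea.
\begin{itemize}
\item It uses $M$ fits and has coverage exactly $1-\alpha$ under exchangeability, with no error term for a data-dependent grid (Theorem~\ref{thm:coverage}).
\item For i.i.d.\ data it obeys a finite-sample comparison with full conformal prediction, with an error bound that does not depend on the algorithm (Theorem~\ref{thm:compare}).
\item Over a H\"older class of conditional densities, its excess length is $O(M^{-\beta})$ when $n\geq M^{4\beta}$. This is the minimax rate among all valid procedures that make $M$ adaptive calls to the algorithm (Theorem~\ref{thm:minimax}).
\end{itemize}
The first result comes from a simple modification of the scores. The second and third are the main contribution.

\section{Background}
Write $Z_i=(X_i,Y_i)$, let $\alpha\in(0,1)$, and let $|C|$ be the Lebesgue measure (``length'') of a set $C\subset\R$. A fitting algorithm $\Alg$ is a measurable map from data sets to real-valued regression functions. It is always assumed symmetric, meaning that it ignores the order of its input. A randomized algorithm is handled by conditioning on its seed.

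We break ties with an independent variable $V\sim\textnormal{Unif}[0,1]$, and set
\[\xi(r,r')=\one{r>r'}+V\cdot\one{r=r'},\qquad r,r'\in\R\cup\{+\infty\}.\]
For each $y\in\R$, full conformal prediction runs $\Alg$ on $Z_1,\dots,Z_n,(X_{n+1},y)$ and records the absolute residuals $R^y_1,\dots,R^y_{n+1}$ of these points. It returns
\[\PIf^{\alpha}=\Big\{y:\ \frac1{n+1}\sum_{i=1}^{n+1}\xi(R_i^y,R_{n+1}^y)>\alpha\Big\},\]
which we abbreviate to $\PIf$. The more common version takes $V=1$ and gives a larger set, so our upper bounds on length also hold against that version. Coverage follows from a standard fact \citep{vovk2005}: for fixed $r_1,\dots,r_k$ and a uniformly random index $I$ independent of $V$,
\begin{equation}\label{eqn:rank}
\frac1k\sum_{i=1}^k\xi(r_i,r_I)\sim\textnormal{Unif}[0,1].
\end{equation}
Indeed, the groups of tied values correspond to consecutive subintervals of $[0,1]$. The index $I$ selects each with probability equal to its length, and $V$ selects a uniform point inside it.

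\subsection{Discretized conformal prediction}
\citet{chen2018} use the training data to choose a finite grid $\widehat{\mathcal Y}$ and a rounding map $\dhat:\R\to\widehat{\mathcal Y}$. They round every training response, and fit once for each grid value of the test response. Their ``discretized data'' method (CPDD) computes residuals from the rounded responses, and their ``discretized model'' method (CPDM) computes them from the original ones.

\begin{theorem}[{\citet[Theorem 2]{chen2018}}]\label{thm:ccb}
Let $Z_1,\dots,Z_{n+1}$ be exchangeable, and let $(\widetilde{\mathcal Y},\widetilde d)$ be any grid and rounding map that depend symmetrically on all $n+1$ points. Then CPDD and CPDM both satisfy
\[\PP{Y_{n+1}\in\PI}\geq 1-\alpha-\PP{(\widehat{\mathcal Y},\dhat)\neq(\widetilde{\mathcal Y},\widetilde d)}.\]
For a grid determined by the range of the training responses, the last term is at most $2/(n+1)$.
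\end{theorem}

\paragraph{Later work}
A textbook treatment of discretization appears in \citet[Proposition 9.6]{abb2024}. The closest recent work is that of \citet{bzb2026}. The rounding version of their tournament correction rounds only the test point and one training point at a time. It takes $nM$ fits and guarantees coverage $1-2\alpha$, which improves to nearly $1-\alpha$ for an inflated set under a stability condition.

Other approaches use properties of the algorithm. These include homotopy methods for penalized regression \citep{lei2019,ndiaye2019} and methods based on known stability bounds \citep{ndiaye2022,lee2025}. The distance in length to the full conformal set is controlled by \citet{rcl2026} for kernel methods, and asymptotically by \citet{amann2025} for stable scores. Stability, however, is hard to verify for a black box \citep{kim2023}. We know of no earlier bound on the length lost by a finite computational budget that holds for all symmetric algorithms.

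\paragraph{Ideas that we borrow}
Shifting a grid at random is the classical technique of dithering \citep{gray1993}. The fact that $o(\sqrt n)$ altered samples can be hidden among $n$ genuine ones is the square root law of steganography and covert communication \citep{bash2013}. It also underlies the shuffling method for sample amplification \citep{axelrod2020,axelrod2022}. Checking whether a data-dependent choice would change if a training point took the place of the test point is a device from selective conformal inference \citep{jin2024}.

\section{Main results}
We first describe the method, then prove its coverage, then compare it with full conformal prediction. The last subsection determines the optimal tradeoff between computation and length.

\subsection{Conformal prediction with sparse random rounding}\label{sec:alg}
\begin{itemize}
\item[(1)] Before seeing the data, fix $\Alg$, a rate $\lambda\in(0,1]$, and a family of rounding maps $d_{\theta,u}:\R\to\R$, each taking at most $M$ values. Here $\theta$ is a grid parameter and $u$ is a random seed. As in Theorem~\ref{thm:ccb}, fix two rules for choosing the grid: a symmetric function $\thh$ of $n$ points, and a symmetric function $\tht$ of $n+1$ points.

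\item[(2)] Draw i.i.d.\ marks $B_1,\dots,B_n\sim\textnormal{Bernoulli}(\lambda)$ and i.i.d.\ seeds $U_1,\dots,U_{n+1}$, independently of each other, of $V$, and of the data. With $\theta=\thh(Z_1,\dots,Z_n)$, round only the marked responses:
\[\tY_i=\begin{cases}d_{\theta,U_i}(Y_i),&B_i=1,\\ Y_i,&B_i=0.\end{cases}\]
Let $\dhat=d_{\theta,U_{n+1}}$. For each of the at most $M$ values $y'$ of $\dhat$, fit
\[\muhat_{y'}=\Alg\Big((X_1,\tY_1),\dots,(X_n,\tY_n),(X_{n+1},y')\Big).\]

\item[(3)] For a candidate $y$, consider the unrounded data set $Z_1,\dots,Z_n,(X_{n+1},y)$. Call an index $i\leq n+1$ \emph{exceptional} if $\thh$, applied to this data set without its $i$th point, differs from $\tht$ applied to the whole data set. With $\tY_{n+1}=\dhat(y)$, define
\[S_i(y)=\begin{cases}+\infty,&i\text{ exceptional},\\ \big|\tY_i-\muhat_{\dhat(y)}(X_i)\big|,&\text{otherwise.}\end{cases}\]

\item[(4)] Calibrate on the marked points. With $\Bset=\{i\leq n:B_i=1\}\cup\{n+1\}$, return
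\[\PI=\{y:\phat(y)>\alpha\},\qquad \phat(y)=\frac1{\#\Bset}\sum_{i\in\Bset}\xi\big(S_i(y),S_{n+1}(y)\big).\]
\end{itemize}
Every fit uses all $n+1$ points, and steps (3) and (4) make no further calls to $\Alg$.

\paragraph{A choice of rounding maps}
Our rates are attained by the following maps, which we call \emph{stratified rounding}. Let $M\geq4$, let $\Delta=1/(M-3)$, and let $\theta=[a,b]$ be a window of length $\ell=b-a$. Set $\psi(t)=3t^2-2t^3$ on $[0,1]$, with $\psi=0$ to the left and $\psi=1$ to the right. The seed $u=(u',u'')$ is uniform on $[0,1]^2$. The points
\[c_j=a+\ell\,\psi\big((j-u')\Delta\big),\qquad j=0,\dots,M-2,\]
run from $a$ to $b$. For $y\in(a,b)$ in the cell $[c_{j-1},c_j)$, define
\[d_{\theta,u}(y)=c_{j-1}+u''(c_j-c_{j-1}).\]
Values $y\leq a$ are sent to $a$, and values $y\geq b$ to $b$. The purpose of $\psi$ is to shrink the cells near the endpoints, which keeps the bias of second order there.

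\begin{lemma}\label{lem:round}
For $y\in(a,b)$, the variable $d_{\theta,U}(y)$ has a density $k(y,\cdot)$ on $(a,b)$, with $k(y,y')=k(y',y)$. Moreover,
\[|d_{\theta,U}(y)-y|\leq\tfrac32\ell\Delta,\qquad \big|\E[d_{\theta,U}(y)]-y\big|\leq\ell\Delta^2.\]
\end{lemma}
\begin{proof}
Given $u'$, the rounded value is uniform on the cell containing $y$. Thus $k(y,y')$ is the expectation of $\one{y,y'\text{ share a cell}}$ divided by the length of that cell, which is symmetric.

Write $y=a+\ell\psi(t)$ with $t\in(0,1)$. The cell of $y$ has endpoints $a+\ell\psi(t-T\Delta)$ and $a+\ell\psi(t+(1-T)\Delta)$, where $T$, the fractional part of $t/\Delta+u'$, is uniform. The first bound follows from $|\psi'|\leq3/2$. Since $1-T$ is also uniform and $\psi'$ is $6$-Lipschitz on $\R$, the absolute bias is
\[\frac\ell2\Big|\E\big[\psi(t-T\Delta)+\psi(t+T\Delta)-2\psi(t)\big]\Big|\leq3\ell\Delta^2\,\E[T^2]=\ell\Delta^2.\qedhere\]
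\end{proof}

By the symmetry of $k$, stratified rounding preserves Lebesgue measure on $(a,b)$ on average over the seed. It carries a conditional density $f(\cdot\mid x)$, restricted to $(a,b)$, to
\begin{equation}\label{eqn:fd}
f_d(y\mid x)=\int_a^b k(y',y)f(y'\mid x)\,dy'=\E\big[f(d_{\theta,U}(y)\mid x)\big].
\end{equation}

\subsection{Coverage guarantee}
\begin{theorem}\label{thm:coverage}
Let $Z_1,\dots,Z_{n+1}$ be exchangeable. For any choices in step (1), the method of Section~\ref{sec:alg} satisfies
\[\PP{Y_{n+1}\in\PI}=1-\alpha.\]
\end{theorem}

Three cases help to relate this to Theorem~\ref{thm:ccb}.
\begin{itemize}
\item If $\thh=\tht$ is a constant, no index is exceptional. We call this the \emph{fixed grid} case. With $\lambda=1$, $V=1$ and no seeds, the method is then CPDD.
\item If $\thh$ and $\tht$ both return the range of the responses, an index is exceptional exactly when its response is the strict minimum or maximum. We call this the \emph{range grid} case. The loss of $2/(n+1)$ is gone. A candidate outside the training range has $\phat(y)\leq2/\#\Bset$, so $\PI$ lies inside that range whenever $\#\Bset\geq2/\alpha$.
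\item In general, the test point is exceptional exactly on the mismatch event $\thh\neq\tht$. A rule that often mismatches now gives a large set, but does not reduce coverage.
\end{itemize}
The proof is unchanged if residuals are computed from unrounded responses, as in CPDM.

\begin{proof}[Proof of Theorem~\ref{thm:coverage}]
Take $y=Y_{n+1}$. Let $\tS_1,\dots,\tS_{n+1}$ be the scores that steps (2) and (3) would produce with $\theta=\tht(Z_1,\dots,Z_{n+1})$, keeping the same marks, seeds and exceptional indices.

Condition on $\Bset$. The pairs $(Z_i,U_i)$ remain exchangeable. Permuting the pairs with indices in $\Bset$ leaves $\tht$ unchanged, and permutes the exceptional indices and the rounded points. It therefore leaves the fitted model unchanged and permutes the scores. So $(\tS_i)_{i\in\Bset}$ is exchangeable, and by~\eqref{eqn:rank},
\[\widetilde p=\frac1{\#\Bset}\sum_{i\in\Bset}\xi(\tS_i,\tS_{n+1})\]
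is uniform on $[0,1]$.

It remains to see that $\phat(Y_{n+1})=\widetilde p$. If $n+1$ is not exceptional, then $\thh=\tht$ and the two lists of scores agree. If it is exceptional, both quantities equal $V$ times the fraction of exceptional indices in $\Bset$.
\end{proof}

\subsection{Comparison with full conformal prediction}
Now let the data be i.i.d.\ from a distribution $P$. For a fixed grid, let $Q$ be the law of $(X,d_{\theta,U}(Y))$ when $(X,Y)\sim P$. Define
\begin{equation}\label{eqn:params}
m=\lambda(n+1),\qquad\tau=\TV(Q,P),\qquad\delta=\sqrt{\chi^2(Q\,\|\,P)},\qquad\zeta=\lambda\min\{\sqrt n\,\delta,\ n\tau\}.
\end{equation}
Here $m$ is roughly the number of rounded points, while $\tau$ and $\delta$ measure the effect of rounding on a single point. We allow $\delta=\infty$, and note that $\tau\leq\delta/2$.

\begin{theorem}\label{thm:compare}
Let $Z_1,\dots,Z_{n+1}$ be i.i.d.\ from any $P$, and let $\Alg$ be any symmetric algorithm. For a fixed grid, statements (a) and (b) hold.
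\begin{itemize}
\item[(a)] The total variation distance between the laws of
\[\big(X_{n+1},\ \dhat(Y_{n+1}),\ \one{Y_{n+1}\in\PI}\big)\quad\text{and}\quad\big(X_{n+1},\ Y_{n+1},\ \one{Y_{n+1}\in\PIf}\big)\]
is at most
\[\rho=9\tau+8\sqrt{\frac{1-\lambda}{m}}+\zeta.\]
\item[(b)] For all $x$, $y$ and $v\in[0,2]$, with $\epsilon=2\tau+v+1/m$,
\[\PP{y\in\PI\mid X_{n+1}=x}\leq\PP{\dhat(y)\in\PIf^{\alpha-\epsilon}\ \middle|\ X_{n+1}=x}+\zeta+e^{-mv^2/4}.\]
\item[(c)] Suppose instead that stratified rounding is used with the range grid, that $n\geq2$, and that $Y$ has no atoms. Let $\Ext$ record the indices and values of the two training points with the extreme responses $a<b$. Compute~\eqref{eqn:params} with $\theta=[a,b]$ and with $P(\cdot\mid a<Y<b)$ in place of $P$. Then (a) holds conditionally on $\Ext$ and on $a<Y_{n+1}<b$, with the bound $3\rho+24/m$. Statement (b) holds conditionally on $\Ext$ for $y\in(a,b)$, with $\epsilon=2\tau+v+3/m$.
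\end{itemize}
\end{theorem}

The three terms of $\rho$ are the costs of rounding one point, of calibrating on about $m$ points, and of the algorithm noticing that rounding took place. The last is at most $m\delta/\sqrt n$. So when $\delta<\infty$, any choice $1\ll m\ll\sqrt n$ leaves only the first cost. We record some consequences before the proof.
\begin{itemize}
\item For a fixed grid, the two methods have nearly the same conditional coverage:
\[\E\big|\PP{Y_{n+1}\in\PI\mid X_{n+1}}-\PP{Y_{n+1}\in\PIf\mid X_{n+1}}\big|\leq\rho.\]
Even if $\delta=\infty$, the choice $m=\min\{n+1,\tau^{-2/3}\}$ gives $\rho\leq18\tau^{1/3}$ for every $n$.

\item For stratified rounding, integrating (b) over the window gives, for every $x$,
\[\E\big[\,|\PI\cap[a,b]|\ \big|\ X_{n+1}=x\big]\leq\E\big[\,|\PIf^{\alpha-\epsilon}|\ \big|\ X_{n+1}=x\big]+\ell\,\big(\zeta+e^{-mv^2/4}\big).\]
For the range grid this holds conditionally on $\Ext$.

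\item Suppose $Y=\mu(X)+\mathcal N(0,\sigma^2)$ for an arbitrary function $\mu$, and use the range grid with $\ell\Delta\leq\sigma\leq\ell$. A second-order Taylor expansion in~\eqref{eqn:fd}, with Lemma~\ref{lem:round}, gives $|f_d/f-1|\leq C(\ell\Delta/\sigma)^2e^{2|y-\mu(x)|/\sigma}$. Hence $\delta\leq C'(\ell\Delta/\sigma)^2/\sqrt{P(a<Y<b)}$, where $C,C'$ are absolute constants. The dimension of $X$ plays no role.
\end{itemize}

The idea of the proof is that the rounded data set reveals very little about which points were marked. However the algorithm ranks the $n+1$ points, the marked ones are then close to a random subsample of that ranking.

\begin{proof}[Proof of Theorem~\ref{thm:compare}]
\emph{A decomposition.} Consider a fixed grid. Let $\tZ=(\tZ_1,\dots,\tZ_{n+1})$ be the data set given to $\Alg$, where $\tZ_i=(X_i,\tY_i)$. Let $R_i$ be its absolute residuals, and put $\xi_i=\xi(R_i,R_{n+1})\in[0,1]$. Our p-value, and the full conformal p-value computed from the same data set, are
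\[\phat=\frac{V+\sum_{i\leq n}B_i\xi_i}{\#\Bset},\qquad p=\frac{V+\sum_{i\leq n}\xi_i}{n+1}.\]
The $\xi_i$ and $p$ are functions of $(\tZ,V)$ alone. Define $\Gamma$ by
\begin{equation}\label{eqn:gamma}
m\Gamma=\sum_{i\leq n}(B_i-\lambda)(\xi_i-\alpha)+(1-\lambda)(V-\alpha).
\end{equation}
Direct substitution gives $\#\Bset\cdot(\phat-\alpha)=m(p+\Gamma-\alpha)$, and so
\begin{equation}\label{eqn:equiv}
\phat>\alpha\iff p+\Gamma>\alpha.
\end{equation}

The pairs $(\tZ_i,B_i)$, $i\leq n$, are i.i.d.\ and independent of $(\tZ_{n+1},V)$, with $\tZ_i\sim P_\lambda=(1-\lambda)P+\lambda Q$. We have $\TV(P_\lambda,P)=\lambda\tau$ and $\chi^2(P_\lambda\|P)=\lambda^2\delta^2$. Subadditivity of total variation, and Pinsker's inequality with $\textnormal{KL}\leq\chi^2$, give
\begin{equation}\label{eqn:tv}
\TV(P_\lambda^{n},P^{n})\leq\zeta.
\end{equation}
By Bayes' rule, given $(\tZ,V)$ the marks are independent, and $B_i$ has mean $\pi_i=\lambda\frac{dQ}{dP_\lambda}(\tZ_i)$. When $\tZ_i\sim P_\lambda$ we have $\E[\pi_i]=\lambda$, and
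\begin{equation}\label{eqn:pi}
\E|\pi_i-\lambda|=2\lambda\,\TV(Q,P_\lambda)\leq2\lambda\tau,\qquad\E[\pi_i(1-\pi_i)]\leq\lambda(1-\lambda).
\end{equation}

\emph{Part (a).} The first law in the statement is that of $(\tZ_{n+1},\one{\phat>\alpha})$ with $\tZ_{n+1}\sim Q$. The second is that of $(\tZ_{n+1},\one{p>\alpha})$ with $\tZ\sim P^{n+1}$. We pass from one to the other in three steps.

First, change the law of $\tZ_{n+1}$ from $Q$ to $P_\lambda$. This costs at most $(1-\lambda)\tau$ in total variation, and makes the $n+1$ points i.i.d.

Second, replace $\phat$ by $p$. Define $\pi_{n+1}$ by the same formula as the other $\pi_i$, and define $W$ by
\[mW=\sum_{i=1}^{n+1}|\pi_i-\lambda|+\Big(\sum_{i=1}^{n+1}\pi_i(1-\pi_i)\Big)^{1/2}+(1-\lambda).\]
Splitting $B_i-\lambda=(\pi_i-\lambda)+(B_i-\pi_i)$ in~\eqref{eqn:gamma} and using $|\xi_i-\alpha|\leq1$, we get $\E[\Gamma^2\mid\tZ,V]\leq W^2$. By~\eqref{eqn:equiv}, the two decisions can differ only if $|\Gamma|\geq|p-\alpha|$. Given $(\tZ,V)$, this has probability at most $\min\{1,W^2/(p-\alpha)^2\}$. Now $W$ depends only on the unordered collection of the $n+1$ points, and given that collection, $p$ is uniform by~\eqref{eqn:rank}. Therefore
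\begin{equation}\label{eqn:disagree}
\PP{\one{\phat>\alpha}\neq\one{p>\alpha}}\leq\E\int_0^1\min\Big\{1,\frac{W^2}{(t-\alpha)^2}\Big\}\,dt\leq4\,\E[W].
\end{equation}
We may assume $(1-\lambda)/m\leq1$, since otherwise $\rho>1$. Then~\eqref{eqn:pi} and Jensen's inequality give
\[\E[W]\leq2\tau+\sqrt{\frac{1-\lambda}m}+\frac{1-\lambda}m\leq2\tau+2\sqrt{\frac{1-\lambda}m}.\]

Third, change the law of $\tZ$ from $P_\lambda^{n+1}$ to $P^{n+1}$. The marks no longer appear, so by~\eqref{eqn:tv} this costs at most $\zeta+\lambda\tau$. The three costs add up to at most $\rho$.

\emph{Part (b).} Now $\tZ_{n+1}=(x,\dhat(y))$. For $t\in[0,1]$, the inequality $e^z\leq1+z+z^2$ on $[-1,1]$ gives
\[\E\big[e^{t(B_i-\lambda)(\xi_i-\alpha)}\mid\tZ,V\big]\leq1+t|\pi_i-\lambda|+t^2\,\E\big[(B_i-\lambda)^2\mid\tZ_i\big].\]
The right side depends on $\tZ_i$ alone, and has mean at most $1+\lambda(2t\tau+t^2)$. Multiplying over $i$ and taking expectations, the sum over $i\leq n$ in~\eqref{eqn:gamma} has moment generating function at most $\exp\{m(2t\tau+t^2)\}$. Markov's inequality with $t=v/2$ shows that this sum exceeds $m(2\tau+v)$ with probability at most $e^{-mv^2/4}$. Thus $\PP{\Gamma>\epsilon}\leq e^{-mv^2/4}$, and~\eqref{eqn:equiv} yields
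\[\PP{\phat>\alpha}\leq\PP{p>\alpha-\epsilon}+e^{-mv^2/4}.\]
Changing the law of the training points from $P_\lambda^n$ to $P^n$ costs at most $\zeta$, and turns $\{p>\alpha-\epsilon\}$ into the event $\{\dhat(y)\in\PIf^{\alpha-\epsilon}\}$.

\emph{Part (c).} Given $\Ext$, the grid is fixed and the other $n-2$ training points are i.i.d.\ from $P(\cdot\mid a<Y<b)$. Given also $a<Y_{n+1}<b$, the test point is one more independent draw from this law. For candidates in $(a,b)$, the exceptional indices are those of the two extreme points. Rounding leaves these two points unchanged, whether or not they are marked. We run the argument above with these two points held fixed, and with $p$ still computed from all $n+1$ residuals. There are two changes.

First, for each extreme point the summand in~\eqref{eqn:gamma} becomes $B_i(1-\alpha)-\lambda(\xi_i-\alpha)$, which lies in $[-1,1]$. We remove these two indices from the sums, and add $2/m$ to $W$ and to $\epsilon$.

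Second, given the unordered collection of the other $n-1$ points, the test point is uniform among these, rather than among all $n+1$. By~\eqref{eqn:rank}, the conditional density of $p$ is then at most $(n+1)/(n-1)\leq3$. So the bound in~\eqref{eqn:disagree} becomes $12\,\E[W]$, and the total cost in (a) is at most $3\rho+24/m$.
\end{proof}

\subsection{Computational tradeoffs}
We now determine how much length must be given up for a budget of $M$ fits. Fix $\beta\in(0,2]$ and $L\geq2$. Let $\mathcal P_\beta$ be the class of distributions with $Y\in[0,1]$ and a conditional density satisfying $1/L\leq f(y\mid x)\leq L$ and, for all $x,y,y'$,
\begin{align*}
&|f(y\mid x)-f(y'\mid x)|\leq L|y-y'|^\beta&&\text{if }\beta\leq1,\\
&|\partial_yf(y\mid x)|\leq L\ \text{ and }\ |\partial_yf(y\mid x)-\partial_yf(y'\mid x)|\leq L|y-y'|^{\beta-1}&&\text{if }\beta>1.
\end{align*}
Nothing is assumed about the law of $X$ or about how $f$ varies with $x$. Our lower bounds use a single real feature. In this subsection all prediction sets are intersected with $[0,1]$.

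An \emph{$M$-fit procedure} sees the training data, $X_{n+1}$, and independent randomness, and has access to $\Alg$ only through at most $M$ calls. It may choose the input data sets adaptively and arbitrarily, and each call returns the entire fitted function. The procedure is \emph{valid} if its output $\Chat$ has coverage at least $1-\alpha$ for every $P\in\mathcal P_\beta$ and every symmetric $\Alg$. Its worst-case excess length is
\[\textnormal{Excess}(\Chat)=\sup_{P\in\mathcal P_\beta}\ \sup_{\Alg}\ \Big(\E|\Chat|-\E|\PIf|\Big),\]
where $\PIf$ uses the same $\Alg$, $n$ and $\alpha$.

\begin{theorem}\label{thm:minimax}
Let $n\geq2$, $M\geq4$ and $s=M^{-\beta}$. There are constants $C$, depending only on $L$, and $c>0$, depending only on $\alpha$, for which the following hold.
\begin{itemize}
\item[(a)] Use stratified rounding on the window $[0,1]$, with $\lambda=\min\{1,(ns)^{-2/3}\}$. For every $P\in\mathcal P_\beta$ and every symmetric $\Alg$,
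\[\Big|\,\E|\PI|-\E|\PIf|\,\Big|\leq C\Big(s+\min\big\{s^{1/3}n^{-1/6},\ s\sqrt n\big\}\Big).\]
With the range grid, the same bound holds with $C/n$ added.
\item[(b)] Every valid $M$-fit procedure has $\textnormal{Excess}(\Chat)\geq cs$.
\end{itemize}
In particular, if $n\geq M^{4\beta}$, the minimax excess length is of order $M^{-\beta}$, and sparse random rounding attains it with either grid.
\end{theorem}

The minimum in (a) never exceeds $\sqrt s$. So on the window $[0,1]$, $O(\epsilon^{-2/\beta})$ fits bring the expected length within $\epsilon$ of full conformal prediction at every sample size. For small $\epsilon\geq n^{-1/4}$, order $\epsilon^{-1/\beta}$ fits are necessary and sufficient. If $\beta$ is unknown, the proof shows that $\lambda=n^{-2/3}$, which rounds about $n^{1/3}$ responses, gives the bound $C(M^{-\beta}+n^{-1/6})$.

\begin{proof}[Proof of Theorem~\ref{thm:minimax}(a)]
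Take any window $[a,b]\subset[0,1]$. Apply Lemma~\ref{lem:round} in~\eqref{eqn:fd}, using the H\"older condition directly if $\beta\leq1$, and after a first-order Taylor expansion if $\beta>1$. Since $\Delta\leq4/M\leq1$, on the window we get
\begin{equation}\label{eqn:close}
|f_d-f|\leq L\Delta^2+L(\tfrac32\Delta)^\beta\leq64Ls,\qquad f_d\geq1/L.
\end{equation}
For either grid the likelihood ratio in~\eqref{eqn:params} is $f_d/f$, so $2\tau\leq\delta\leq64L^2s$.

If $ns>1$, then $m^{-1/2}$ and $\lambda s\sqrt n$ are both at most $s^{1/3}n^{-1/6}$, which is the smaller term in the minimum. If $ns\leq1$, then $\lambda=1$, the middle term of $\rho$ vanishes, and $s\sqrt n$ is the smaller term. In both cases $\rho$ has the order claimed in (a).

We now pass to lengths, starting with the window $[0,1]$. Whether $y\in\PI$ depends on $(y,U_{n+1})$ only through $\dhat(y)$. Let $A(x,y')$ be the probability that a candidate with rounded value $y'$ is accepted when $X_{n+1}=x$. Since rounding preserves Lebesgue measure, and $\dhat(Y_{n+1})$ has conditional density $f_d$,
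\[\E|\PI|=\E\int_0^1A(X_{n+1},y')\,dy'=\E\left[\frac{\one{Y_{n+1}\in\PI}}{f_d(\dhat(Y_{n+1})\mid X_{n+1})}\right],\qquad
\E|\PIf|=\E\left[\frac{\one{Y_{n+1}\in\PIf}}{f(Y_{n+1}\mid X_{n+1})}\right].\]
By~\eqref{eqn:close}, replacing $f_d$ by $f$ changes the first expectation by at most $64L^3s$. The two expectations then differ by at most $L\rho$, by Theorem~\ref{thm:compare}(a) and $0\leq1/f\leq L$.

For the range grid, condition on $\Ext$. The same identities hold for the parts of the two sets in $(a,b)$, with a factor $\one{a<Y_{n+1}<b}$ inside the expectations. By Theorem~\ref{thm:compare}(c), these expected lengths differ by at most $64L^3s+L(3\rho+24/m)$. Here $1/m\leq1/n$ if $\lambda=1$, and $1/m\leq m^{-1/2}\leq s^{1/3}n^{-1/6}$ otherwise. Finally, $[0,1]\setminus(a,b)$ has expected length at most $L\,\PP{Y_{n+1}\notin(a,b)}=2L/(n+1)$.
\end{proof}

For the lower bound we need to know how much full conformal prediction gains from a good score, at any sample size.

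\begin{lemma}\label{lem:oracle}
Let $P\in\mathcal P_\beta$. Let $\PI^*$ be the full conformal set in which the residual of each point $(x,y)$ is replaced by a fixed, strictly decreasing function of $f(y\mid x)$. Then
\[\E|\PI^*|\leq1-\alpha-\frac{\min\{\alpha,1-\alpha\}}4\ \E\int_0^1\!\!\int_0^1\big|f(y\mid X_1)-f(y'\mid X_2)\big|\,dy\,dy'.\]
\end{lemma}
\begin{proof}
Let $w_i=1/f(Y_i\mid X_i)$ for $i\leq n+1$, with average $\bar w$ and empirical quantile function $q$. If $p$ is the p-value of the test point, then $\E|\PI^*|=\E[w_{n+1}\one{p>\alpha}]$. Given the unordered data, $p$ is uniform and $w_{n+1}=q(1-p)$ almost surely. Since $\E[\bar w]=1$,
\[\E|\PI^*|=\E\int_0^{1-\alpha}q(t)\,dt=1-\alpha-\E[\Lambda(1-\alpha)],\qquad\Lambda(t)=\int_0^t(\bar w-q(r))\,dr.\]
The function $\Lambda$ is concave, vanishes at $0$ and $1$, and has maximum $\frac1{2(n+1)}\sum_i|w_i-\bar w|$. By concavity, $\Lambda(1-\alpha)$ is at least $\min\{\alpha,1-\alpha\}$ times this maximum. The maximum has expectation $\frac12\E|w_1-\bar w|\geq\frac14\E|w_1-w_2|$. Writing $\E|w_1-w_2|$ as an integral against $f(y\mid X_1)f(y'\mid X_2)$ gives the double integral in the statement.
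\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}(b)]
We construct densities with many more than $M$ oscillations, and algorithms that reveal one oscillation per fit.

\emph{Construction.} Let $\kappa=\min\{\alpha,1-\alpha\}/(3\pi)$, $K=\lceil4M/\kappa\rceil$ and $\eta=c_0K^{-\beta}$, where $c_0\leq1/2$ is a small absolute constant. Let $X$ be uniform on $\{1,\dots,J\}$. Take $J$ so large that the event $G$ that $X_1,\dots,X_{n+1}$ are distinct has $\mathbb P(G^c)\leq\kappa\eta/8$. Divide $[0,1]$ into $K$ equal intervals, and let $j(y)$ be the index of the one containing $y$. For a sign matrix $\omega\in\{\pm1\}^{J\times K}$, set
\[g(x,y)=\omega_{x,j(y)}\sin^3(2\pi Ky),\qquad f(y\mid x)=1+\eta\,g(x,y).\]
Each $g(x,\cdot)$ is twice continuously differentiable, with first and second derivatives bounded by absolute multiples of $K$ and $K^2$. Also $|g|\leq1$, $\int g\,dy=0$ and $\int|g|\,dy=4/(3\pi)$. Using $\min\{1,z\}\leq z^\gamma$ for $\gamma\in(0,1]$, we see that this distribution belongs to $\mathcal P_\beta$ when $c_0$ is small enough.

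Define the symmetric algorithm $\Alg_\omega$ as follows. If its input contains exactly one point $(x,y)$ with feature value $x$, and this point lies in $\{1,\dots,J\}\times[0,1]$, set $\muhat(x)=y-1+g(x,y)$. At all other $x$, set $\muhat(x)=0$.

\emph{Full conformal prediction.} On $G$, the residual of each point is $1-g(x,y)$, so $\PIf=\PI^*$. By Jensen's inequality, the double integral in Lemma~\ref{lem:oracle} is at least $\eta\int|g|\,dy$. Hence, for every $\omega$,
\begin{equation}\label{eqn:fullshort}
\E|\PIf|\leq1-\alpha-\kappa\eta+\mathbb P(G^c)\leq1-\alpha-\tfrac78\kappa\eta.
\end{equation}

\emph{An $M$-fit procedure.} Draw $\omega$ uniformly at random. Condition on the training data, on $X_{n+1}=x$, on the procedure's own randomness, and on all rows of $\omega$ other than row $x$. On $G$, the signs in row $x$ are still independent and uniform. The answer to each call depends on at most one of them, whose position is determined by the input of that call. Condition also on these at most $M$ signs, in the order in which they are queried. Then $\Chat$ is determined, and the remaining signs in the row have mean zero. It follows that
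\[\E\int_{\Chat}g(X_{n+1},y)\,dy\leq\frac MK+\mathbb P(G^c)\leq\tfrac38\kappa.\]
Validity, averaged over $\omega$, gives
\[1-\alpha\leq\E\int_{\Chat}f(y\mid X_{n+1})\,dy\leq\E|\Chat|+\tfrac38\kappa\eta.\]
Together with~\eqref{eqn:fullshort}, this shows that $\E|\Chat|-\E|\PIf|\geq\kappa\eta/2$ for some $\omega$. Since $K\leq5M/\kappa$ and $\beta\leq2$, this is at least $(c_0\kappa^3/50)\,M^{-\beta}$.
\end{proof}

Our last result shows that no comparable bound holds for the original methods, and that sparsity and random grids are both needed.

\begin{proposition}\label{prop:fail}
Let $\gamma=\min\{\alpha,1-\alpha\}/12$. The worst-case excess length is at least $\gamma$
\begin{itemize}
\item[(i)] for CPDD and CPDM, with any grid of $M\leq n$ points chosen as a function of the data;
\item[(ii)] for the method of Section~\ref{sec:alg} with any $\lambda$ and a fixed, nonrandom rounding map;
\item[(iii)] in the limit inferior as $n\to\infty$, for stratified rounding on $[0,1]$ with $\lambda=1$ and $M$ fixed.
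\end{itemize}
\end{proposition}
\begin{proof}
Let $X\sim\textnormal{Unif}[0,1]$, and let $Y$ be independent of $X$ with density $\frac12+y$. This distribution is in $\mathcal P_\beta$. Call $\muhat\equiv1$ the good model, and $\muhat(x)=-Hx$ the bad model.

If every fit returns the good model, Lemma~\ref{lem:oracle} gives $\E|\PIf|\leq1-\alpha-\gamma$, because $\iint|y-y'|\,dy\,dy'=1/3$. If every fit returns the bad model, then almost surely, for all large $H$, the residuals are ordered as the $X_i$ are, for all candidates $y\in[0,1]$ at once. As $H\to\infty$, each listed method then returns all of $[0,1]$ with limiting probability at least $1-\alpha$.

So it suffices to find an algorithm that returns the bad model on rounded data and the good model on unrounded data. For (i), return the bad model when two input responses are equal. For (ii), return it when some input response is a grid point. In both cases the condition always holds after rounding, and without rounding it fails almost surely for almost every candidate.

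For (iii), the density is strictly increasing, so replacing $Y$ by a uniform point of its cell strictly lowers its mean. Return the bad model when the average input response is below the midpoint of the rounded and unrounded means. By the law of large numbers, this rule is correct for all candidates at once, with probability tending to one.
\end{proof}

\section{Summary}
Rounding a few responses, each on a random grid, keeps the cost of discretized conformal prediction at $M$ fits while leaving the data almost unchanged in distribution. The resulting sets have exact coverage, including for data-dependent grids, and can be compared with full conformal prediction for every symmetric algorithm. Over $\mathcal P_\beta$ with $\beta\leq2$, their excess length has the minimax order $M^{-\beta}$ whenever $n\geq M^{4\beta}$.

These comparisons concern distributions. They do not say that the two sets are close on a given data set, and our set is randomized and need not be an interval. The constants have not been optimized, and we have not studied the method empirically. For $n<M^{4\beta}$ our bounds place the minimax rate between $M^{-\beta}$ and $M^{-\beta/2}$ without determining it in general. That range, and smoothness $\beta>2$, remain open.

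\end{document}
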